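\documentclass[10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\newtheorem{Definition}[Theorem]{Definition}
\newcommand{\Proof}{\noindent{\bf Proof.}\ }
\newcommand{\EndProof}{~~\rule{1mm}{2mm}\par\medskip}
\newcommand{\dd}{\,{\rm d}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\bA}{\mathbb{A}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\Hess}{\operatorname{Hess}}
\newcommand{\re}{\operatorname{Re}}

\title{Approximate controllability without geometric conditions for the wave equation with heterogeneous, time-holomorphic memory}
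\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study a wave equation with memory in a smooth bounded region. The relaxation kernel $N(x,t)$ is a symmetric matrix which depends on the position, the memory need not be small, and the control acts on an arbitrary nonempty open part $\Gamma$ of the boundary. If $N$ is entire in $t$, as Prony sums are, we prove that deformation and velocity are approximately controllable at every time larger than $2\sup_x\dist(x,\Gamma)$, the optimal time of the memoryless equation. The cost is at most $e^{C/\epsilon}$ when the error $\epsilon$ is measured with one derivative less than the target. If $N$ is holomorphic for $\re t>0$ and $C^3$ up to the imaginary axis, as sufficiently regular completely monotone kernels are, the same holds after a time which does not depend on the memory. When the relaxation law is a positive Prony sum independent of $x$, the memory variables can be approximately controlled too.
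\end{abstract}

\section{Introduction}

The subject of this paper is the system
\begin{equation}\label{eq:system}
w'=2\alpha w+\int_0^t\dv\big(N(x,t-s)\nabla w(s)\big)\dd s\,,\qquad
\left\{\begin{array}{l}
w(0)=0\,,\\
w=f\ \mbox{on }\Gamma\,,\quad w=0\ \mbox{on }\partial\Omega\setminus\Gamma\,.
\end{array}\right.
\end{equation}
Here $\Omega\subset\R^d$ is bounded, open and connected, with $C^\infty$ boundary, $\alpha\in\R$, and $\Gamma$ is \emph{any} nonempty relatively open subset of $\partial\Omega$. The kernel $N$ is a real symmetric matrix, and $G=N(\cdot,0)$ is smooth and positive definite on $\overline\Omega$. The matrices $N(x,t)$ need not be proportional to $G(x)$.

We fix an integer $q>1+d/2$ and regard $t\mapsto N(\cdot,t)$ as a function with values in $H^q(\Omega)^{d\times d}$. We use one of two assumptions on this function:
\begin{itemize}
\item[(E)] it extends to an entire function;
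\item[(H)] it extends holomorphically to $\re t>0$, and its derivatives of order $\leq3$ are continuous on $\re t\geq0$.
\end{itemize}
Every Prony sum $\sum_jN_j(x)e^{-s_j(x)t}$ with smooth $N_j$ and $s_j$ satisfies (E). Assumption (H) covers the completely monotone kernels $\int_0^\infty e^{-st}n(x,s)\dd m(s)$ such that $\int(1+s^3)\|n(\cdot,s)\|_{H^q}\dd m(s)<\infty$. These satisfy (E) if the measure $m$ has bounded support.

Travel times are measured in the metric $g=G^{-1}$, along curves in $\Omega$. We put
\[
L=\sup_{x\in\Omega}\dist(x,\Gamma)\,,\qquad
R(T)=\big\{(w(T),w'(T))\,:\ f\in L^2(0,T;L^2(\Gamma))\big\}\,.
\]
If $N=G$ and $\alpha=0$ then~(\ref{eq:system}) is the wave equation. In this case $R(T)$ is dense in $L^2(\Omega)\times H^{-1}(\Omega)$ for $T>2L$, by Tataru's theorem~\cite{Tataru}, and it is not dense for $T<2L$.

We prove that under (E) the set $R(T)$ is dense for every $T>2L$, and we estimate the cost of the approximation. Under (H) we obtain the same conclusions after a time which depends only on $\Omega$, $\Gamma$ and $G$. The precise statement is Theorem~\ref{teo:main}. When $\alpha=0$ and $N$ is a positive scalar Prony sum times $G$, we also control the flux (Theorem~\ref{teo:flux}).

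The usual way to pass from the wave equation to~(\ref{eq:system}) is to treat the memory as a compact perturbation of a surjective map. For a general $\Gamma$ that map is not surjective, and density of the range is not stable under compact perturbations. Nor can we just extend the local theorem of Holmgren and Tataru. At a point of the double cone of that theorem, the memory involves earlier values of the solution, which lie outside the cone and depend on the unknown initial data. In fact both uniqueness in the double cone and density of $R(T)$ can fail for a $C^\infty$ kernel (Example~\ref{ex:smooth}).

So, the property which we propagate from $\Gamma$ is not the vanishing of the solution, but the exponential smallness of its high time frequencies. We do this for the vector of all the iterated convolutions of the solution with the kernel, since this vector solves a wave system \emph{without memory}, with a source which is holomorphic in time. It follows that a solution which is invisible from $\Gamma$ extends to imaginary times, where the equation is elliptic.

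Section~\ref{sec:known} collects the results that we quote. Section~\ref{sec:solutions} defines the solutions and states the theorems, which are proved in Section~\ref{sec:proof}. The propagation of smallness is proved in the appendix.

\subsection{Comments on earlier work}

Our starting point is Pandolfi's paper~\cite{PandCos}. For a scalar kernel independent of $x$, it derives exact controllability of $w$ from that of the wave equation, by showing that the annihilator of the reachable set is finite dimensional and consists of regular functions. Related results are in~\cite{Kim,PandAMO,PandSharp}, and~\cite{PandSurvey} is a survey. Fu, Yong and Zhang~\cite{FYZ} allow a scalar relaxation factor which depends on $x$, and control $w$ under a convexity condition. In all these results the control region is so large that the wave equation is exactly controllable. Control of the flux or of the stress was studied in one space dimension in~\cite{AvdPand,PandTraction,Renardy}.

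Without memory, arbitrary control regions were treated by Robbiano~\cite{Robbiano} in large time and by Tataru~\cite{Tataru} in optimal time, see also~\cite{RZ}. The cost $e^{C/\epsilon}$ is due to Lebeau~\cite{Lebeau} in the analytic case, where he also showed that it is optimal in general, and to Laurent and L\'eautaud~\cite{LL} in the smooth case. Their norms differ from ours by one derivative.

Unique continuation from time-like surfaces in the presence of memory is studied in~\cite{BDU,dBO,EHLN}. As far as we know, such results require the initial data to vanish where the continuation takes place. In a controllability problem these data are the unknown.

We borrow several tools. The Gaussian transform which leads to an elliptic equation is from~\cite{Robbiano}, and the iteration of estimates with arbitrary exponential rates follows the scheme of~\cite{LL}. Hopf's lemma is used as in the proof of Kashiwara's watermelon theorem~\cite{Sj}. The sliding window in Section~\ref{sec:analytic} is a linear version of an idea of Laurent and Loyola~\cite{LLo}. Volterra terms are absorbed in a Carleman estimate as in~\cite{Klibanov,LSY}.

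\section{The equations without memory}\label{sec:known}

Let $\nu$ be the exterior normal. We put
\[
A=\dv(G\nabla\,\cdot\,)\,,\quad \dom A=H^2(\Omega)\cap H^1_0(\Omega)\,,\quad \gamma_1=\nu\cdot G\nabla\,,
\]
\[
X=H^1_0(\Omega)\times L^2(\Omega)\,,\qquad X_1=\dom A\times H^1_0(\Omega)\,.
\]
The spaces are complexified when necessary. We need the direct inequality, see~\cite{LLT}.

\begin{Theorem}\label{teo:wave}
Let $(u_0,u_1)\in X$ and $F\in L^1(0,T;L^2(\Omega))$. The solution of $u''=Au+F$ with these initial data and with $u=0$ on $\partial\Omega$ satisfies $(u,u')\in C([0,T];X)$ and $\gamma_1u\in L^2(\partial\Omega\times(0,T))$, with continuous dependence on the data.
\end{Theorem}

\subsection{Carleman estimates at imaginary times}

Let $\cP=\partial_s^2+A$, in the variables $y=(s,x)\in\R\times\overline\Omega$. Gradients and Hessians refer to the metric $\dd s^2+g$. A smooth real function $\varphi$ is \emph{subelliptic} at $y_0=(0,x_0)$ if, at this point, $\nabla\varphi\neq0$ and
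\begin{equation}\label{eq:subell}
\Hess\varphi(e,e)+\Hess\varphi(e',e')>0\,,
\end{equation}
where $e$ is the unit vector along $\nabla\varphi$ and $e'$ is any unit vector orthogonal to $e$. This is H\"ormander's bracket condition for $\cP$. For the first of the following statements see~\cite{LR,LRLR}, and for the second see~\cite{FI,FLZ}.

\begin{Theorem}\label{teo:carleman}
\begin{enumerate}
\item Let $\varphi$ be subelliptic at $y_0$, with $\gamma_1\varphi(y_0)\neq0$ if $x_0\in\partial\Omega$. There are a neighborhood $W$ of $y_0$ and $C$ such that, for large $\mu$ and for $v\in H^2\cap H^1_0(\R\times\Omega)$ supported in $W$,
\[
\mu^{3/2}\|e^{\mu\varphi}v\|+\mu^{1/2}\|e^{\mu\varphi}\nabla v\|\leq C\|e^{\mu\varphi}\cP v\|+C\mu^{1/2}\|e^{\mu\varphi}\gamma_1v\|_{L^2(\R\times\partial\Omega)}\,.
\]
The last term can be omitted if $x_0\in\Omega$, or if $\gamma_1\varphi(y_0)<0$.
\item Let $x_0\in\Omega$, let $\zeta$ be smooth with $\nabla\zeta(y_0)\neq0$, and let $\varphi=e^{\lambda\zeta}$. There are $W$, $C$ and $\lambda_0\geq1$ such that, for $\lambda\geq\lambda_0$, $\mu\geq\mu_0(\lambda)$ and $v\in H^2_0(W)$,
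\[
\int\big(\mu^3\lambda^4\varphi^3|v|^2+\mu\lambda^2\varphi|\nabla v|^2\big)e^{2\mu\varphi}\dd y\leq C\int|\cP v|^2e^{2\mu\varphi}\dd y\,.
\]
\end{enumerate}
\end{Theorem}

Norms without an index are $L^2$ norms. The $H^2$ estimate for the Dirichlet problem, applied to $e^{\mu\varphi}v$, improves the first statement to
\begin{equation}\label{eq:carleman}
\sum_{|\beta|\leq2}\mu^{3/2-|\beta|}\|e^{\mu\varphi}\partial^\beta v\|\leq C\|e^{\mu\varphi}\cP v\|+C\mu^{1/2}\|e^{\mu\varphi}\gamma_1v\|_{L^2(\R\times\partial\Omega)}\,,
\end{equation}
with the same rule for omitting the last term. In the second statement, suppose that $1/2\leq\varphi\leq2$ on the support of $v$. The same $H^2$ estimate gives
\[
\|e^{\mu\varphi}\nabla^2v\|\leq C\big(\|e^{\mu\varphi}\cP v\|+\mu\lambda\|e^{\mu\varphi}\nabla v\|+\mu^2\lambda^2\|e^{\mu\varphi}v\|\big)\,.
\]
Hence in this case~(\ref{eq:carleman}) holds without boundary term and \emph{with $C$ independent of $\lambda$.} By summing the squares over the components, these estimates extend to functions with values in $l^2$.

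\section{The solutions of System~(\ref{eq:system}) and of its adjoint}\label{sec:solutions}

Let $\D=\mathbb{C}$ in case (E) and $\D=\{\re z\geq0\}$ in case (H). A Banach space valued function is of class $\cH^j$ if it is holomorphic in the interior of $\D$ and its derivatives of order $\leq j$ are continuous on $\D$. The convolution $(a*b)(z)=\int_0^za(z-\zeta)b(\zeta)\dd\zeta$ is computed along the segment.

Let $M(z)=\dv(N_t(\cdot,z)\nabla\,\cdot\,)$. The derivative of~(\ref{eq:system}) is $w''=2\alpha w'+Aw+M*w$, with $w(0)=w'(0)=0$. The adjoint problem, in which we allow a source, is
\begin{equation}\label{eq:adjoint}
\psi''=2\alpha\psi'+A\psi+M*\psi+F\,,\qquad
\left\{\begin{array}{l}(\psi(0),\psi'(0))=V_0=(\psi_0,\psi_1)\,,\\ \psi=0\ \mbox{on }\partial\Omega\,.\end{array}\right.
\end{equation}
We use an operator form of the MacCamy trick. The operators $B(z)=M(z)A^{-1}$ are bounded on $L^2(\Omega)$ and on $H^{-1}(\Omega)$, and $B$ is of class $\cH^2$. So is the resolvent kernel $Q=\sum_{j\geq1}(-B)^{*j}$, since $Q=-B-B*Q$. We solve~(\ref{eq:adjoint}) for $A\psi$ and integrate by parts once. For $\psi\in C(H^1_0)\cap C^1(L^2)\cap C^2(H^{-1})$ we get the equivalent equation
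\begin{equation}\label{eq:maccamy}
\psi''=A\psi+(2\alpha-Q(0))\psi'+(2\alpha Q-Q')*\psi'+Q(t)\psi_1+F+Q*F\,.
\end{equation}
In terms of $V=(\psi,\psi')$ it reads
\begin{equation}\label{eq:duhamel}
V(t)=e^{t\bA}V_0+\int_0^te^{(t-s)\bA}\cG(s)\dd s\,,\qquad\cG=K*V+h\,.
\end{equation}
Here $\bA(u,v)=(v,Au+(2\alpha-Q(0))v)$ has domain $X_1$ and generates a group on $X$. The kernel $K$ is of class $\cH^1$, with values in $\mathcal{L}(X)$, and $h=(0,Q\psi_1+F+Q*F)$.

\begin{Theorem}\label{teo:solutions}
Let $V_0\in X$ and $F\in C^1([0,\infty);L^2(\Omega))$. Problem~(\ref{eq:adjoint}) has a unique solution. For every $T$, and with continuous dependence on the data:
\begin{enumerate}
\item $V\in C([0,T];X)$, $\gamma_1\psi\in L^2(\partial\Omega\times(0,T))$ and $\phi=1*\psi\in C([0,T];\dom A)$;
\item $V-e^{t\bA}V_0\in C([0,T];X_1)\cap C^1([0,T];X)$.
\end{enumerate}
If $F=0$, the map $V_0\mapsto V-e^{t\bA}V_0$ is compact from $X$ to $C([0,T];X)$, and $\|V'\|_{C([0,T];X)}\leq C\|V_0\|_{X_1}$ for $V_0\in X_1$.
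\end{Theorem}
\Proof Picard iteration solves~(\ref{eq:duhamel}) in $C([0,T];X)$. By~(\ref{eq:maccamy}), $\psi''-A\psi$ is continuous with values in $L^2(\Omega)$. So Theorem~\ref{teo:wave} gives the trace, and an integration in time gives $A\phi\in C([0,T];L^2(\Omega))$. Item~2 holds because $\cG\in C^1([0,T];X)$. The last assertions follow from item~2 and Ascoli's theorem.\EndProof

\subsection{The annihilator of the reachable set}

If $f\in C^\infty_c(\Gamma\times(0,T))$, we subtract from $w$ a smooth extension of $f$, and Theorem~\ref{teo:solutions} gives a strong solution of~(\ref{eq:system}). We multiply the equation for $w''$ by $\psi(T-t)$, first for $V_0\in X_1$, and then we pass to the limit. Green's formula gives
\begin{multline}\label{eq:duality}
\langle w'(T),\psi_0\rangle+\langle w(T),\psi_1-2\alpha\psi_0\rangle+\int_0^T\langle w(t),F(T-t)\rangle\dd t\\
=-\int_0^T\!\!\int_\Gamma f(t)\,(\cT\psi)(T-t)\dd\Gamma\dd t\,,\qquad
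\cT\psi=\gamma_1\psi+\frac{\nu\cdot N_t\nu}{\nu\cdot G\nu}*\gamma_1\psi\,.
\end{multline}
Thus $f\mapsto(w,w')$ extends to a continuous map from $L^2(0,T;L^2(\Gamma))$ to $C([0,T];L^2(\Omega)\times H^{-1}(\Omega))$. This defines $w$, and~(\ref{eq:duality}) remains true.

The map $\gamma_1\psi\mapsto\cT\psi$ is a Volterra operator of the second kind, hence an automorphism of $L^2(\Gamma\times(0,T))$. We say that $\psi$ is \emph{invisible on $(0,T)$} if $\gamma_1\psi=0$ on $\Gamma\times(0,T)$. So, $R(T)$ is dense if and only if the only solution with $F=0$ which is invisible on $(0,T)$ is $\psi=0$.

\subsection{The results}

\begin{Theorem}\label{teo:main}
There is a time $T_*$, which depends only on $\Omega$, $\Gamma$ and $G$, with the following property. Suppose that
\begin{equation}\label{eq:hyp}
\mbox{{\rm(E)} holds and $T>2L$,\qquad or\qquad {\rm(H)} holds and $T>T_*$.}
\end{equation}
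Then:
\begin{enumerate}
\item $R(T)$ is dense in $L^2(\Omega)\times H^{-1}(\Omega)$.
\item There are $b$ and $C$ such that, for $F=0$, $V_0\in X_1$ and every integer $n\geq1$,
\begin{equation}\label{eq:stability}
\|V_0\|_X\leq C\Big(e^{bn}\|\gamma_1\psi\|_{L^2(\Gamma\times(0,T))}+\frac1n\|V_0\|_{X_1}\Big)\,.
\end{equation}
In each of the two cases, $b$ depends only on $\Omega$, $\Gamma$, $G$ and $T$.
\item There is $C$ such that, for every $\epsilon\in(0,1)$ and every target $(\xi,\eta)$ in the unit ball of $L^2(\Omega)\times H^{-1}(\Omega)$, some control satisfies
\[
\|f\|_{L^2(\Gamma\times(0,T))}\leq e^{C/\epsilon}\,,\qquad\|w(T)-\xi\|_{H^{-1}(\Omega)}+\|w'(T)-\eta\|_{(\dom A)'}\leq\epsilon\,.
\]
\end{enumerate}
\end{Theorem}

The central part of the proof gives the following result. It says that nothing new can be observed after the time $T$.

\begin{Theorem}\label{teo:forever}
Assume~(\ref{eq:hyp}). Let $V_0\in X$ and let $F$ be of class $\cH^1$ with values in $L^2(\Omega)$. If $\psi$ is invisible on $(0,T)$, then it is real analytic on $(0,\infty)$ with values in $\dom A$, and it is invisible on $(0,\infty)$.
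\end{Theorem}

The source $F$ lets us control functionals of the past. Let
\begin{equation}\label{eq:prony}
N(x,t)=G(x)\sum_{j=1}^mc_je^{-s_jt}\,,\qquad c_j>0\,,\quad\sum c_j=1\,,\quad 0\leq s_1<\dots<s_m\,.
\end{equation}
The memory variables are $z_j=e^{-s_jt}*w$, and the flux is $-\sum c_jG\nabla z_j$.

\begin{Theorem}\label{teo:flux}
Let $N$ have the form~(\ref{eq:prony}), let $\alpha=0$ and $T>2L$. Then the states $(w(T),z_1(T),\dots,z_m(T))$ reached with $f\in L^2(0,T;L^2(\Gamma))$ are dense in $L^2(\Omega)^{m+1}$.
\end{Theorem}

\begin{Remark}{\rm
Theorem~\ref{teo:main} applies to source identification. Let $u$ solve~(\ref{eq:adjoint}) with zero data and $F=\sigma(t)\xi(x)$, where $\sigma\in C^1$ is known and $\sigma(0)\neq0$. Then $u=\sigma*\psi$, where $\psi$ has data $(0,\xi)$ and no source. So, under~(\ref{eq:hyp}), the trace $\gamma_1u$ on $\Gamma\times(0,T)$ determines $\xi\in L^2(\Omega)$.}
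\end{Remark}

\begin{Remark}{\rm
The time $2L$ cannot be lowered in the class (E), which contains the wave equation. We do not know whether $T_*=2L$ is possible in the class (H). Nor do we know whether, for heterogeneous kernels, half of the time is enough for the sole component $w$, as it is in the setting of~\cite{PandCos}.}
\end{Remark}

Smoothness in time cannot replace our assumptions, even for a string.

\begin{Example}\label{ex:smooth}{\rm
Let $\Omega=(0,1)$, $\Gamma=\{0\}$ and $\alpha=0$. Take $a\in C_c^\infty(0,1)$ with $a''\neq0$ on $[1/3,2/3]$, and a smooth $\chi$ which is $0$ for $x\leq2/5$ and $1$ for $x\geq3/5$. Put $u=a(x-t)+\chi(x)a(2-x-t)$. The function $r=u_{tt}-u_{xx}$ vanishes unless $2/5\leq x\leq3/5$ and $t\geq2/5$. For $x\in[1/3,2/3]$ the equation $m*u_{xx}=r$ is equivalent to
\[
a''(x)m+m*u_{xxt}=r_t\,.
\]
Its solution $m(x,t)$ is smooth, and it remains smooth when extended by zero to the other values of $x$. Let $N=1+1*m$. Then $\psi=u_x$ solves~(\ref{eq:adjoint}) with $F=0$ and $\psi_0=a'\neq0$, and it vanishes near $x=0$ for all $t\geq0$. So $R(T)$ is never dense. Moreover $\psi$ does not vanish in the double cone $x<t<T-x$ if $T$ is large.}
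\end{Example}

\section{The proof of approximate controllability}\label{sec:proof}

\subsection{The first step: the high frequencies are exponentially small}

We write $a_k\lesssim a_k'$ if, for every $\sigma>0$, we have $a_k\leq e^{\sigma k}a_k'$ for large $k$.

\begin{Definition}\label{def:seq}
Fix an interval $I=(t_0-\tau,t_0+\tau)$ and $C_0>0$. Let $u_k$ be smooth functions of $t\in\R$ with values in $H^2\cap H^1_0(\Omega;l^2)$, supported in a common bounded interval. They form a \emph{$b$-sequence} if:
\begin{enumerate}
\item $\max_{0\leq j\leq k}(C_0k)^{-j}\|\partial_t^ju_k\|_{L^2(\R;H^2)}\lesssim1$;
\item there are $\alpha\in\R$ and operators $B_k=\sum_{|\beta|\leq2}B_{k,\beta}(x)\partial_x^\beta$, whose coefficients are measurable with $\sup_x\|B_{k,\beta}(x)\|_{\mathcal{L}(l^2)}=o(k^{-1/2})$, such that $r_k=u_k''-2\alpha u_k'-Au_k-B_ku_k$ satisfies
\[
\|r_k\|_{L^2(\Omega\times I)}+\|\gamma_1u_k\|_{L^2(\Gamma\times I)}\lesssim e^{-bk}\,.
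\]
\end{enumerate}
\end{Definition}

\begin{Theorem}\label{teo:propagation}
Let $\tau>L$. There are $b>0$ and $\tau_1\in(0,\tau)$, which depend only on $\Omega$, $\Gamma$, $G$, $\tau$ and $C_0$, such that every $b$-sequence satisfies
\[
\|u_k'\|_{L^2(J;H^1)}+\|u_k''\|_{L^2(J;L^2)}\lesssim e^{-2k}\,,\qquad J=[t_0-\tau_1,t_0+\tau_1]\,.
\]
\end{Theorem}
The proof is postponed to the appendix. Here we construct $b$-sequences from the solutions of~(\ref{eq:adjoint}).

\subparagraph{The filters.}
Let $\star$ denote convolution on $\R$, and let $\varepsilon>0$. Take $\rho\in C_c^\infty(-\varepsilon/2,\varepsilon/2)$ whose Fourier transform $p$ satisfies $0\leq p\leq1=p(0)$. Choose $C_1$ so that $4|\xi|p(\xi)\leq C_1$ and $4(1-p(\xi))\leq C_1|\xi|$. We define $\rho_k$ and $g_k$ by
\[
\hat\rho_k(\xi)=\sum_{j=k}^{2k}\binom{2k}{j}p(\xi/k)^j\big(1-p(\xi/k)\big)^{2k-j}\,,\qquad g_k=\rho_{k+1}-\rho_k\,.
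\]
These functions are smooth and supported in $[-\varepsilon,\varepsilon]$. The binomial formula gives
\begin{equation}\label{eq:filter}
0\leq\hat\rho_k\leq\min\big\{1,(C_1k/|\xi|)^k\big\}\,,\qquad0\leq1-\hat\rho_k\leq\min\big\{1,(C_1|\xi|/k)^k\big\}\,.
\end{equation}
In particular $|\xi|^j|\hat g_k|\leq(C_0k)^j$ for $j\leq k$, with $C_0=2C_1$.

For $j\leq k$, the function $(1-\hat\rho_k)/(i\xi)^j$ is bounded by $(C_1/k)^j$. By the Paley--Wiener theorem it is the transform of a distribution supported in $[-\varepsilon,\varepsilon]$. So, with $I_\varepsilon=I+[-\varepsilon,\varepsilon]$, Hilbert space valued functions satisfy
\begin{equation}\label{eq:jackson}
\|v-\rho_k\star v\|_{L^2(I)}\leq(C_1/k)^j\|v^{(j)}\|_{L^2(I_\varepsilon)}\,,\qquad j\leq k\,.
\end{equation}
If $v$ is holomorphic in the discs of radius $r_0$ centered on $I_\varepsilon$, then~(\ref{eq:jackson}) with $j=k$ and Cauchy's inequality give
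\begin{equation}\label{eq:kill}
\|g_k\star v\|_{L^2(I)}\leq C(C_1/r_0)^k\sup\|v\|\,,
\end{equation}
where the supremum is over these discs.

\subparagraph{The choice of the constants.}
In case (E) we choose $\tau>L$ and $\varepsilon$ with $\tau+\varepsilon<T/2$. In case (H) we take $\tau=L+1$ and $\varepsilon=1$. This fixes $C_1$ and $C_0$, and Theorem~\ref{teo:propagation} then gives $b$ and $\tau_1$. We put $r_0=C_1e^b$ and
\[
t_0=T/2\quad\mbox{in case (E)}\,,\qquad t_0=r_0+\tau+\varepsilon+1\,,\quad T_*=2t_0\quad\mbox{in case (H)}\,.
\]
Note that $T_*$ depends only on $\Omega$, $\Gamma$ and $G$. In both cases $\overline{I_\varepsilon}\subset(0,T)$, and the discs of radius $r_0$ centered on $I_\varepsilon$ lie in $\D$. Before a filter is applied, functions on $(0,T)$ are extended by zero.

\begin{Lemma}\label{lem:high}
Assume~(\ref{eq:hyp}) and fix $F$ of class $\cH^1$. There is $C$ such that, for every $k\geq1$ and every solution of~(\ref{eq:adjoint}),
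\[
\|V_0\|_X\leq1\,,\quad\|\gamma_1\psi\|_{L^2(\Gamma\times(0,T))}\leq e^{-bk}\quad\Longrightarrow\quad\|g_k\star V\|_{L^2(J;X)}\leq Ce^{-k}\,.
\]
\end{Lemma}
\Proof The function $\phi=1*\psi$ has $\phi(0)=0$, $\phi'(0)=\psi_0$, and it solves
\begin{equation}\label{eq:phi}
\phi''=2\alpha\phi'+A\phi+M*\phi+F_0\,,\qquad F_0=\psi_1-2\alpha\psi_0+1*F\,.
\end{equation}
We expand $N_t(\cdot,z)=\sum_im_i(z)e_i$ in an orthonormal basis of $H^q(\Omega)^{d\times d}$. Then $M(z)=\sum_im_i(z)M_i$, where
\[
M_i=\dv(e_i\nabla\,\cdot\,)=\sum_{|\beta|\leq2}a_{i,\beta}(x)\partial_x^\beta\,,\qquad\sup_x\sum_i|a_{i,\beta}(x)|^2<\infty\,.
\]
The bound holds because $H^q(\Omega)$ is embedded in $C^1(\overline\Omega)$.

For a word $\mathbf{i}=(i_1,\dots,i_j)$ of length $|\mathbf{i}|=j\geq1$, let $m_{\mathbf{i}}=m_{i_1}*\dots*m_{i_j}$. Let $c$ bound $\|N_t\|_{H^q}$ on the segment $[0,z]$. By induction and Minkowski's inequality, the $l^2$ norm of $(m_{\mathbf{i}}(z))_{|\mathbf{i}|=j}$ is at most $c^j|z|^{j-1}/(j-1)!$. So, for $R\geq1$, the function
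\[
H_R(z)=\big(R^{|\mathbf{i}|}m_{\mathbf{i}}(z)\big)_{|\mathbf{i}|\geq1}
\]
is of class $\cH^0$ with values in $l^2$, and
\begin{equation}\label{eq:HR}
\|H_R(z)\|\leq cRe^{cR|z|}\,.
\end{equation}
Let $\Phi=(\phi,H_R*\phi)$, where the first component corresponds to the empty word. \emph{On the components of $\Phi$ the memory acts as a shift:}
\[
M*\Phi_{\mathbf{i}}=\frac1R\sum_iM_i\Phi_{(i,\mathbf{i})}=:\frac1R(\mathcal{B}\Phi)_{\mathbf{i}}\,.
\]
By the Schwarz inequality, $\mathcal{B}$ is a second order differential operator in $x$ with coefficients bounded in $\mathcal{L}(l^2)$. It depends neither on $t$ nor on $R$. We convolve~(\ref{eq:phi}) with $H_R$ and use $(H_R*\phi)''=H_R*\phi''+H_R\psi_0$. We get
\begin{equation}\label{eq:local}
\Phi''-2\alpha\Phi'-A\Phi-\frac1R\mathcal{B}\Phi=\mathcal{F}_R\,,\qquad\mathcal{F}_R=\big(F_0,\ H_R\psi_0+H_R*F_0\big)\,.
\end{equation}
This system has no memory, and $\mathcal{F}_R$ is holomorphic in the interior of $\D$, with values in $L^2(\Omega;l^2)$.

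For each $k$, among the solutions which satisfy the hypothesis we choose one for which $\|g_k\star V\|_{L^2(J;X)}$ is at least half of its supremum, which is finite. For this solution we put
\[
R=k^{3/4}\,,\qquad u_k=g_k\star\Phi\,,\qquad B_k=R^{-1}\mathcal{B}\,.
\]
If there is no such solution we put $u_k=0$. Since $R^{-1}=o(k^{-1/2})$, the operators $B_k$ are admissible. Since $R=o(k)$, inequality~(\ref{eq:HR}) gives
\[
\|\Phi\|_{C([0,T];H^2)}\lesssim1\,,\qquad\|\gamma_1\Phi\|_{L^2(\Gamma\times(0,T))}\lesssim e^{-bk}\,,
\]
and $\sup\|\mathcal{F}_R\|\lesssim1$ on bounded subsets of $\D$. On $I$ we have $r_k=g_k\star\mathcal{F}_R$, whose norm is $\lesssim e^{-bk}$ by~(\ref{eq:kill}). So $\{u_k\}$ is a $b$-sequence. On $J$, the first component of $(u_k',u_k'')$ is $g_k\star V$, and Theorem~\ref{teo:propagation} ends the proof.\EndProof

\subsection{The second step: invisible solutions are analytic}\label{sec:analytic}

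We prove Theorem~\ref{teo:forever}. After scaling $V_0$ and $F$ we may assume $\|V_0\|_X\leq1$. Then Lemma~\ref{lem:high} applies for every $k$. Since $\rho_k\star V\to V$ in $L^2$, we get
\[
\|V-\rho_k\star V\|_{L^2(J;X)}\leq Ce^{-k}\,.
\]
By~(\ref{eq:filter}), the $k$-th derivative of $\rho_k\star V$ has $L^2$ norm at most $C(C_1k)^k$. Let $P_k$ be the Taylor polynomial of degree $k-1$ of $\rho_k\star V$ at $t_0$. On $J'=[t_0-r,t_0+r]$ the remainder has $L^2$ norm at most $C(C_1kr)^k/k!\leq C(eC_1r)^k$. So, if $r$ is small, $\|V-P_k\|_{L^2(J';X)}\leq Ce^{-k}$.

A polynomial of degree $k$ is bounded by $Ck2^k$ times its $L^2(J')$ norm on a fixed ellipse around $J'$, by Bernstein's inequality. Hence $\sum(P_{k+1}-P_k)$ converges uniformly there. Thus $V$ extends holomorphically to a neighborhood of a disc $|z-t_0|\leq\delta$.

We now carry this information to the other times, and in particular to $t=0$. Let
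\[
\Delta=\{z\,:\ |z|\leq\delta\,,\ \re z\geq0\}\,.
\]
Fix any $T'>t_0$, let $Y=C([0,T'];X)$, and put $W(z)=V(z+\cdot\,)\in Y$ for $0\leq z\leq\delta$. By~(\ref{eq:duhamel}),
\[
W(z)(t)=e^{(t-t_0)\bA}V(z+t_0)+\int_{t_0}^te^{(t-\sigma)\bA}\cG(z+\sigma)\dd\sigma\,.
\]
So $W$ is of class $C^1$, and $W'$ is given by the same formula with $V'$ and $\cG'$ in place of $V$ and $\cG$. Moreover,
\begin{multline}\label{eq:window}
\cG'(z+\sigma)=K(0)W(z)(\sigma)+\int_0^\sigma K'(\sigma-t)W(z)(t)\dd t\\
+\int_0^zK'(z-\zeta+\sigma)W(\zeta)(0)\dd\zeta+h'(z+\sigma)\,.
\end{multline}
Hence $W'=\mathcal{C}W+\mathcal{K}*W+W_1$, where $\mathcal{C}$ is a \emph{bounded} operator on $Y$. The functions $\mathcal{K}:\Delta\to\mathcal{L}(Y)$ and $W_1:\Delta\to Y$ are continuous, and holomorphic in the interior. Picard iteration along segments solves this equation on $\Delta$, with the initial value $W(0)$. By uniqueness, the solution extends $W$. It is holomorphic in the interior, and it is continuous on $\Delta$ together with its derivative.

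So, for each $t\in[0,T']$, the functions $V(z+t)$ and $V'(z+t)$ have extensions to $\Delta$ which are continuous, and holomorphic in the interior. By~(\ref{eq:window}), so does $\cG(z+t)$. For $\lambda$ in the resolvent set of $\bA$, the identity
\[
V=(\bA-\lambda)^{-1}(V'-\cG-\lambda V)
\]
holds at real times, and so it holds for the extensions. Therefore $z\mapsto V(z+t)$ has the same properties with values in $X_1$.

Since $T'$ is arbitrary, $\psi$ is analytic on $(0,\infty)$ with values in $\dom A$. Then $\gamma_1\psi$ is analytic too, and it vanishes on $\Gamma$ for all $t>0$. Theorem~\ref{teo:forever} is proved.\EndProof

We shall also use the case $t=0$. The functions $\psi$, $\psi'$, $\psi''$ are continuous on $\Delta$ with values in $\dom A$, $H^1_0(\Omega)$, $L^2(\Omega)$ respectively. By analytic continuation, Eq.~(\ref{eq:adjoint}) and the condition $\gamma_1\psi=0$ on $\Gamma$ hold at every point of $\Delta$.

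\subsection{The third step: $R(T)$ is dense}

Let $F=0$ and let $\psi$ be invisible on $(0,T)$. We prove that $V_0=0$. The function $v(s,x)=\psi(x,is)$ belongs to $H^2((-\delta,\delta)\times\Omega)$, and by~(\ref{eq:adjoint})
\begin{equation}\label{eq:elliptic}
|\cP v|\leq C|\partial_sv|+C\Big|\int_0^s[v](\sigma,x)\dd\sigma\Big|\,,\qquad[v]=\sum_{|\beta|\leq2}|\partial_x^\beta v|\,.
\end{equation}
Let $\tilde\Omega$ be the union of $\Omega$ and a small ball centered at a point of $\Gamma$. We extend $G$ smoothly and $\psi$ by zero. As the Cauchy data vanish on $\Gamma$, the function $v$ is still in $H^2$ and~(\ref{eq:elliptic}) still holds.

Let $\Omega_0$ be the largest open subset of $\tilde\Omega$ on which $\psi(z)=0$ for all $z\in\Delta$. It is not empty. Suppose that $\Omega_0\neq\tilde\Omega$. Then some ball $B(x_1,r_1)\subset\Omega_0$ has a boundary point in $\tilde\Omega\setminus\Omega_0$, and we take this point as the origin. Put
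\[
\zeta(y)=r_1^2-|x-x_1|^2-|y|^2\,,\qquad\varphi=e^{\lambda\zeta}\,,\qquad y=(s,x)\,.
\]
Then $\zeta(0)=0$, $\nabla\zeta(0)\neq0$, and $\zeta\leq-|y|^2$ on the support of $v$.

Given $\lambda$, take $r<\delta$ so small that Theorem~\ref{teo:carleman} applies on $|y|\leq r$ and $1/2\leq\varphi\leq2$ there. Let $\chi$ be a smooth nonincreasing function of $|y|$, equal to $1$ for $|y|\leq r/2$ and to $0$ for $|y|\geq r$. Since $\chi(s,x)\leq\chi(\sigma,x)$ for $|\sigma|\leq|s|$, the function $u=\chi v$ satisfies
\[
|\cP u|\leq C|\partial_su|+C\Big|\int_0^s\big([u]+v_1\big)\dd\sigma\Big|+v_1\,.
\]
Here $C$ does not depend on $\lambda$ or $\chi$. The function $v_1\geq0$ collects the commutators. It is square integrable, and on its support $\varphi\leq\varphi_1=e^{-\lambda r^2/4}<1$.

For $s>0$ we have $|\int_0^sa|^2\leq s\int_0^s|a|^2$ and $2\mu\lambda s\,e^{2\mu\varphi}\leq-\partial_se^{2\mu\varphi}$. The case $s<0$ is symmetric. So Fubini's theorem gives, on the ball $|y|\leq r$,
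\[
\Big\|e^{\mu\varphi}\int_0^sa\dd\sigma\Big\|\leq(2\mu\lambda)^{-1/2}\|e^{\mu\varphi}a\|\,.
\]
We apply~(\ref{eq:carleman}), whose constant does not depend on $\lambda$. We fix $\lambda$ so large that the term with $[u]$ is absorbed. For large $\mu$ the term with $\partial_su$ is absorbed too, and we obtain $\|e^{\mu\varphi}u\|\leq Ce^{\mu\varphi_1}$. Letting $\mu\to\infty$, we see that $v=0$ near $y=0$.

Thus, for a neighborhood $\omega$ of the origin, the function $z\mapsto\psi(z)|_\omega$ vanishes on a segment of $\partial\Delta$. By the reflection principle it vanishes on $\Delta$. So $0\in\Omega_0$, a contradiction. Hence $\psi=0$ on $\Delta$ and $V_0=0$. This proves item~1 of Theorem~\ref{teo:main}.

\subsection{The cost of the control}

Suppose that~(\ref{eq:stability}) fails, with the number $b$ fixed above. Then there are solutions $V^j$ with $F=0$ and integers $n_j$ such that
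\[
\|V^j_0\|_X=1\,,\qquad e^{bn_j}\|\gamma_1\psi^j\|_{L^2(\Gamma\times(0,T))}\to0\,,\qquad\|V_0^j\|_{X_1}/n_j\to0\,.
\]
In particular $n_j\to\infty$. Every weak limit of $V^j_0$ generates an invisible solution. So $V^j_0\to0$ weakly, by the third step. For fixed $k$ and large $j$ we write
\[
V^j=\rho_k\star V^j+\sum_{i=k}^{n_j-1}g_i\star V^j+\big(V^j-\rho_{n_j}\star V^j\big)
\]
and we estimate the three terms in $L^2(J;X)$.

The first term equals $(\rho_k'\star\phi^j,\rho_k''\star\phi^j)$, so it is bounded in $C^1(J;X_1)$. It tends to zero by compactness. The second is at most $Ce^{-k}$, by Lemma~\ref{lem:high}. The third is at most $C\|V_0^j\|_{X_1}/n_j$, by~(\ref{eq:jackson}) and Theorem~\ref{teo:solutions}. Since $k$ is arbitrary, $V^j\to0$ in $L^2(J;X)$.

By Theorem~\ref{teo:solutions}, also $V^j-e^{t\bA}V^j_0\to0$. This is impossible, because $e^{t\bA}$ is a group and $\|V_0^j\|_X=1$. Item~2 is proved.

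Now let $(\xi,\eta)$ be as in item~3, and put $\ell(V_0)=\langle\eta,\psi_0\rangle+\langle\xi,\psi_1-2\alpha\psi_0\rangle$. By~(\ref{eq:stability}),
\[
|\ell(V_0)|\leq Ce^{bn}\|\cT\psi\|_{L^2(\Gamma\times(0,T))}+\frac Cn\|V_0\|_{X_1}\,.
\]
The Hahn--Banach theorem gives $f$ and $\ell_1\in X_1'$, with $\|f\|\leq Ce^{bn}$ and $\|\ell_1\|\leq C/n$, such that $\ell-\ell_1$ is the right hand side of~(\ref{eq:duality}). So $\ell_1$ is the functional associated with $(\xi-w(T),\eta-w'(T))$. We take $n$ of the order of $1/\epsilon$, and the proof of Theorem~\ref{teo:main} is complete.\EndProof

\subsection{The proof of Theorem~\ref{teo:flux}}

Let $(\xi_0,\dots,\xi_m)$ annihilate the reachable states. Let $\psi$ solve~(\ref{eq:adjoint}) with $V_0=(0,\xi_0)$ and $F=\sum_{j\geq1} e^{-s_jt}\xi_j$. By~(\ref{eq:duality}) it is invisible on $(0,T)$, and by Theorem~\ref{teo:forever} it is invisible on $(0,\infty)$.

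Here $K$ and $h$ grow at most exponentially. By Gronwall's inequality the same is true of $V$ in $X$, and then of $1*\psi$ in $\dom A$. So we can take Laplace transforms. We write
\[
\sum_j\frac{c_j}{\lambda+s_j}=\frac{P(\lambda)}{P_0(\lambda)}\,,\quad P_0(\lambda)=\prod_j(\lambda+s_j)\,,\quad\Xi(\lambda)=P_0(\lambda)\Big(\xi_0+\sum_j\frac{\xi_j}{\lambda+s_j}\Big)\,.
\]
The polynomial $\Xi$ has degree at most $m$. The polynomial $P$ has degree $m-1$, and it vanishes neither at $0$ nor at the points $-s_j$. The equation becomes $\lambda(\lambda P_0-PA)\hat\psi=\Xi$. Hence
\[
\gamma_1\big(\lambda P_0/P-A\big)^{-1}\Xi(\lambda)=0\quad\mbox{on }\Gamma
\]
for large $\re\lambda$, and then as a meromorphic function on $\{P\neq0\}$.

Let $-\kappa$ be an eigenvalue of $A$, with eigenprojection $\Pi$. The polynomial $\lambda P_0+\kappa P$ has degree $m+1$, and $P\neq0$ at its roots. Near each root, the resolvent above differs from $P\,\Pi/(\lambda P_0+\kappa P)$ by a holomorphic function. So $\lambda P_0+\kappa P$ divides the polynomial $\gamma_1\Pi\Xi|_\Gamma$, which must therefore be zero.

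An eigenfunction with zero Cauchy data on $\Gamma$ is zero, by elliptic unique continuation. Hence $\Pi\Xi=0$ for every eigenvalue. So $\Xi=0$, and all the $\xi_j$ vanish.\EndProof

\section{Appendix: the proof of Theorem~\ref{teo:propagation}}

We call $S\subset\overline\Omega\times I$ \emph{negligible} if for every $a>0$ there is $b$ such that all the $b$-sequences satisfy $\|u_k\|_{L^2(S)}\lesssim e^{-ak}$. Let $\cO$ be the union of the relatively open negligible sets. These notions depend only on $\Omega$, $\Gamma$, $G$, $I$ and $C_0$. They are compatible with translations and reflections of time.

Compact subsets of $\cO$ are negligible. On them, the same decay holds for $\partial_t^ju_k$ and $\partial_t^j\nabla_xu_k$, $j\leq2$. To see this, we multiply by a cutoff supported in $\cO$, and we use item~1 of Definition~\ref{def:seq} together with
\[
\|\nabla_xv\|^2\leq\|v\|\,\|\Delta_xv\|\,,\qquad\|\partial_t^jv\|^2\leq\|v\|\,\|\partial_t^{2j}v\|\,.
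\]
So it is enough to prove that $\overline\Omega\times\{t_0\}\subset\cO$.

In the next four lemmas we consider a point of $\overline\Omega\times I$, which we take as the origin $(x,t)=(0,0)$. For a parameter $\Lambda\geq1$ we put
\[
\mu=\Lambda k\,,\qquad U_k(z,x)=\int_\R e^{-\mu(z-t)^2/2}u_k(x,t)\dd t\,,\qquad z\in\mathbb{C}\,.
\]
We say that an estimate holds \emph{for large $b$} if, for every $\Lambda$, there is $b$ such that it holds for all the $b$-sequences. The sets and the exponents which appear in such an estimate do not depend on $\Lambda$.

\begin{Lemma}\label{lem:criterion}
Let $c,\delta>0$, let $\omega$ be a neighborhood of $0$ in $\overline\Omega$, and let $Z=\{t_1+is:\ |t_1|<\delta,\ |s|<\delta\}$. If $\|U_k\|_{L^2(Z\times\omega)}\lesssim e^{-c\mu}$ for large $b$, then $(0,0)\in\cO$.
\end{Lemma}
\Proof Let $v(t)=e^{-\mu(t-t_1)^2/2}u_k(t)$. Then $|\hat v(-\mu s)|\leq|U_k(t_1+is)|$. After integration in $t_1$, the assumption controls the frequencies $|\xi|<\delta\mu$ of $v$.

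The other frequencies contribute at most $(\delta\mu)^{-k}\|\partial_t^kv\|$. For $j\leq k$, Cauchy's inequality on circles of radius $\Lambda^{-1/2}$ bounds the $j$-th derivative of the Gaussian by $e^{k/2}(k\sqrt\Lambda)^j$. Leibniz's rule gives $\|\partial_t^kv\|\lesssim e^{k/2}(k\sqrt\Lambda+C_0k)^k$.

Finally, $\mu^{1/2}\int_{-\delta}^\delta e^{-\mu(t-t_1)^2}\dd t_1$ has a positive lower bound for $|t|<\delta$. Hence
\[
\|u_k\|_{L^2(\omega\times(-\delta,\delta))}\lesssim e^{-c\Lambda k}+\Big(\frac{2(1+C_0)}{\delta\sqrt\Lambda}\Big)^k\,.
\]
Given $a$, this is $\lesssim e^{-ak}$ if $\Lambda$ is large.\EndProof

\begin{Lemma}\label{lem:weighted}
Let $\varphi$ be as in item~1 of Theorem~\ref{teo:carleman}, with $y_0=0$. If $0\in\partial\Omega$, assume that $\gamma_1\varphi(0)<0$ or that $0\in\Gamma$. Then the following holds for small $r>0$. Let $\eta,\delta>0$, let $S\subset\cO$ be compact, and let $t_1$ be such that
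\[
E(y,t)=\varphi(s,x)+\tfrac12s^2-\tfrac12(t-t_1)^2
\]
satisfies, for $|y|\leq r$ and $x\in\overline\Omega$,
\begin{equation}\label{eq:E}
E\leq\delta-\eta|y|^2\quad\mbox{if }(x,t)\notin S\,,\qquad E\leq-\eta r^2\quad\mbox{if }t\notin I\,.
\end{equation}
Then, for large $b$ and uniformly in such $t_1$, the function $v(s,x)=U_k(t_1+is,x)$ satisfies
\[
\|e^{\mu\varphi}v\|_{L^2(|y|<r/2)}+\|e^{\mu\varphi}\partial_sv\|_{L^2(|y|<r/2)}\lesssim e^{(\delta-\eta r^2/4)\mu}\,.
\]
\end{Lemma}
\Proof We have $\cP v=2i\alpha\partial_sv-B_kv-\tilde r_k$, where $\tilde r_k$ is the transform of $r_k$. We apply~(\ref{eq:carleman}) to $\chi v$, where $\chi=1$ for $|y|\leq r/2$ and $\chi=0$ for $|y|\geq r$. For large $k$ the terms $2i\alpha\partial_s(\chi v)$ and $B_k(\chi v)$ are absorbed, because the coefficients of $B_k$ are $o(\mu^{-1/2})$. There remain the commutators, $\tilde r_k$, and possibly a boundary term supported on $\Gamma$.

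The modulus of $e^{\mu\varphi}e^{-\mu(t_1+is-t)^2/2}$ is $e^{\mu E}$, and $E$ is bounded above independently of $t_1$. The commutators are supported in $r/2\leq|y|\leq r$. With the weight, they are bounded by
\[
C\int e^{\mu E}\big(|u_k|+|u_k'|+|\nabla_xu_k|\big)\dd t\,.
\]
Outside $S$ we use $E\leq\delta-\eta r^2/4$ and item~1 of Definition~\ref{def:seq}. On $S$ the integrand decays at any prescribed exponential rate if $b$ is large.

The other two terms are bounded by the same integral with $|r_k|$ or $|\gamma_1u_k|$. For $t\in I$ we use item~2 of Definition~\ref{def:seq}, with $b$ large. For $t\notin I$ we use $E\leq-\eta r^2$, and the fact that the global norms of $r_k$ and $\gamma_1u_k$ are $\lesssim1$ by item~1.\EndProof

\begin{Lemma}\label{lem:vertical}
Let $\zeta(x)$ be smooth, with $\zeta(0)=0$ and $\nabla\zeta(0)\neq0$. Suppose that the points of $\overline\Omega\times I$ near the origin at which $\zeta(x)>t^2/8$ belong to $\cO$. If $0\in\partial\Omega$, suppose also that $\gamma_1\zeta(0)<0$, or that $0\in\Gamma$ and $\gamma_1\zeta(0)\neq0$. Then $(0,0)\in\cO$.
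\end{Lemma}
\Proof The weight $\varphi=\zeta+\lambda\zeta^2-|y|^2$ is subelliptic at $0$ for a large $\lambda$, which we fix. Choose $\ell>0$ so that $[-\ell,\ell]\subset I$ and the assumption holds for $|x|\leq\ell$, $|t|\leq\ell$. Take a small $r\leq\ell/4$ such that $\lambda|\zeta|\leq1$ and $|\zeta|\leq\ell^2/32$ for $|x|\leq r$. With $\zeta_+=\max\{\zeta,0\}$, we have
\[
E\leq2\zeta_+-\tfrac12|y|^2-\tfrac14t^2+\tfrac12t_1^2\,.
\]
We take $\eta=1/2$, $\delta=r^2/32$, $t_1^2\leq\delta$ and
\[
S=\{(x,t)\,:\ x\in\overline\Omega\,,\ |x|\leq r\,,\ |t|\leq\ell\,,\ \zeta(x)\geq t^2/8+\delta/4\}\,.
\]
If $|t|\leq\ell$ and $(x,t)\notin S$ then $E\leq\delta-|y|^2/2$. If $|t|\geq\ell$ then $E\leq-\ell^2/8\leq-r^2$. So~(\ref{eq:E}) holds, and Lemma~\ref{lem:weighted} gives the bound $e^{-3r^2\mu/32}$. Since $\varphi\geq-r^2/32$ near $y=0$, Lemma~\ref{lem:criterion} applies.\EndProof

The next lemma is responsible for the optimal time.

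\begin{Lemma}\label{lem:slanted}
Let $0\in\Omega$, and let $\theta(x)$ be smooth, with $\theta(0)=0$ and $|\nabla\theta(0)|_g>1$. If the points near the origin at which $t>\theta(x)$ belong to $\cO$, then $(0,0)\in\cO$. The same holds with $t<\theta(x)$.
\end{Lemma}
\Proof The second case follows from the first by reversing time. We take
\[
\varphi=\tfrac12(\ell-\theta(x))^2-\tfrac12s^2-\eta|y|^2\,,\qquad t_1=\ell\,.
\]
At the origin, $\nabla\varphi=-\ell\nabla\theta$ and $\Hess\varphi=\dd\theta^2-\dd s^2+O(\ell+\eta)$. So the left side of~(\ref{eq:subell}) is at least $|\nabla\theta(0)|_g^2-1-O(\ell+\eta)$. We fix $\ell,\eta\in(0,1/2)$ so small that this is positive, that $[-3\ell,3\ell]\subset I$, and that the assumption holds for $|x|\leq\ell$, $|t|\leq3\ell$. Then we fix a small $r\leq\ell$ such that $|\theta|\leq\ell/2$ for $|x|\leq r$, and we put $c=\eta r^2/16$.

Let $0<\delta<\min\{c,\ell/2\}$, to be chosen at the end, and let
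\[
S=\{(x,t)\,:\ |x|\leq r\,,\ \theta(x)+\delta\leq t\leq3\ell\}\subset\cO\,.
\]
Here $E=\frac12(\ell-\theta)^2-\frac12(\ell-t)^2-\eta|y|^2$. If $t<\theta+\delta$ then $E\leq\delta(\ell-\theta)-\eta|y|^2\leq\delta-\eta|y|^2$. If $|t|\geq3\ell$ then $E\leq-7\ell^2/8\leq-\eta r^2$. So~(\ref{eq:E}) holds.

Choose $r_1<r/4$, independent of $\delta$, so that $\varphi\geq\ell^2/2-c$ for $|s|\leq r_1$, $|x|\leq r_1$. Let $\omega\subset B(0,r_1)$ be a ball centered at $0$ on which $|\theta|\leq\delta$. The function
\[
h_k(z)=\mu^{-1}\log\|U_k(z)\|_{L^2(\omega)}\,,\qquad z=\sigma+is\,,
\]
is subharmonic. For large $b$ it satisfies the following inequalities, where $o(1)$ is uniform as $k\to\infty$:
\begin{align}
h_k(z)&\leq\tfrac12s^2+o(1)&&\mbox{for }|z|\leq3\ell/2\,,\label{eq:h1}\\
h_k(z)+\tfrac12\re z^2&\leq2\delta+o(1)&&\mbox{for }|z|\leq3\ell/2\,,\ \sigma\geq0\,,\label{eq:h2}\\
h_k(z)+\tfrac12\re z^2&\leq-2c+o(1)&&\mbox{on }\Sigma=\{\ell+is\,:\ |s|\leq r_1\}\,.\label{eq:h3}
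\end{align}
The first is immediate. For the second, note that $\omega\times[2\delta,3\ell]\subset S$, while $(\sigma-t)^2\geq\sigma^2-4\delta\sigma$ if $t\leq2\delta$ or $t\geq3\ell$. The third follows from Lemma~\ref{lem:weighted} and the Sobolev embedding in the variable $s$.

Let $m(z)$ be the harmonic measure of $\Sigma$ in the half disc $\{|z|<3\ell/2,\ \sigma>0\}$ with $\Sigma$ removed. By~(\ref{eq:h2}), (\ref{eq:h3}) and the maximum principle,
\[
h_k(z)+\tfrac12\re z^2\leq2\delta-2c\,m(z)+o(1)\,.
\]
By Hopf's lemma, $2c\,m(z)\geq c_1\sigma$ for $|z|\leq\ell/2$, $\sigma\geq0$, with $c_1>0$ independent of $\delta$. Together with~(\ref{eq:h1}), this gives
\[
h_k(z)\leq\tfrac12s^2-c_1\sigma_++2\delta+o(1)\,,\qquad|z|\leq\ell/2\,.
\]
The mean of $\frac12s^2-c_1\sigma_+$ on the circle $|z|=r_2$ is $r_2^2/4-c_1r_2/\pi$. We fix $r_2<\ell/4$ so that it is negative, and call it $-4c_2$. The mean remains below $-3c_2$ if the center is moved slightly. We now choose $\delta\leq c_2$. Subharmonicity gives $h_k\leq-c_2+o(1)$ on a fixed neighborhood of $z=0$, and Lemma~\ref{lem:criterion} applies.\EndProof

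\subparagraph{The end of the proof.}
The last two lemmas give the following rule. \emph{Let $\Theta$ be smooth near $p\in\Omega\times I$, with $|\partial_t\Theta(p)|<|\nabla_x\Theta(p)|_g$. If the points near $p$ at which $\Theta<\Theta(p)$ belong to $\cO$, then $p\in\cO$.} Indeed, let $p$ be the origin and $\Theta(p)=0$. If $\partial_t\Theta(p)\neq0$, this is Lemma~\ref{lem:slanted}, by the implicit function theorem. Otherwise $\Theta(x,t)\leq\Theta(x,0)+C|x|^2+Ct^2$, and we use Lemma~\ref{lem:vertical} with $\zeta=-(\Theta(x,0)+C|x|^2)/(8C)$.

Let $x_1\in\Omega$, and let $h$ be smaller than the injectivity radius at $x_1$ and than $\dist(x_1,\partial\Omega)$. We claim that
\begin{equation}\label{eq:step}
\{x_1\}\times[t_1-h,t_1+h]\subset\cO\,,\quad\dist(x_1,x_2)<h\quad\Longrightarrow\quad(x_2,t_1)\in\cO\,.
\end{equation}
Take $0<\sigma<h-\dist(x_1,x_2)$ and $\Theta(x,t)=\dist(x_1,x)+\sqrt{(t-t_1)^2+\sigma^2}$. If $(x_2,t_1)\notin\cO$, then $\Theta$ attains its minimum on the compact set $\{\Theta\leq h\}\setminus\cO$, at a point $p$. This point is not on the line $x=x_1$. So $\Theta$ is smooth near $p$, with $|\partial_t\Theta|<1=|\nabla_x\Theta|_g$. The rule gives $p\in\cO$, a contradiction.

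Let $\zeta_0$ be the signed distance from $\partial\Omega$, positive in $\Omega$. At the points of $\Gamma\times I$, Lemma~\ref{lem:vertical} applies with $\zeta=-\zeta_0$, since no point of $\overline\Omega$ has $\zeta>0$. So $\Gamma\times I\subset\cO$.

Fix $L<\tau'<\tau''<\tau$. Any $x\in\Omega$ is joined to $\Gamma$ by a curve of length less than $\tau'$ which lies in $\Omega$, except for its end on $\Gamma$. Since $\cO$ is open, it contains $\{x_1\}\times[t_0-\tau'',t_0+\tau'']$ for a point $x_1$ of the curve close to that end. We apply~(\ref{eq:step}) in finitely many short steps along the rest of the curve. This shortens the time interval by less than $\tau'$ on each side. Hence
\[
\Omega\times\{t\,:\ |t-t_0|<\tau''-\tau'\}\subset\cO\,.
\]
Lemma~\ref{lem:vertical} with $\zeta=\zeta_0$ now gives $\partial\Omega\times\{t_0\}\subset\cO$. So $\overline\Omega\times\{t_0\}\subset\cO$, as required.\EndProof

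\begin{thebibliography}{99}

\bibitem{AvdPand} S. Avdonin, L. Pandolfi: Simultaneous temperature and flux controllability for heat equations with memory. \emph{Quart. Appl. Math.} {\bf 71} 339--368, 2013.

\bibitem{BDU} A.L. Bukhgeim, G.V. Dyatlov, G. Uhlmann: Unique continuation for hyperbolic equations with memory. \emph{J. Inverse Ill-Posed Probl.} {\bf 15} 587--598, 2007.

\bibitem{dBO} M. de Buhan, A. Osses: Logarithmic stability in determination of a 3D viscoelastic coefficient and a numerical example. \emph{Inverse Problems} {\bf 26} 095006, 2010.

\bibitem{EHLN} M. Eller, N. Honda, C.-L. Lin, G. Nakamura: Global unique continuation from the boundary for a system of viscoelasticity with analytic coefficients and a memory term. \emph{Inverse Probl. Imaging} {\bf 16}, 2022.

\bibitem{FLZ} X. Fu, Q. L\"u, X. Zhang: \emph{Carleman estimates for second order partial differential operators and applications.} Springer, Cham, 2019.

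\bibitem{FYZ} X. Fu, J. Yong, X. Zhang: Controllability and observability of a heat equation with hyperbolic memory kernel. \emph{J. Differential Equations} {\bf 247} 2395--2439, 2009.

\bibitem{FI} A.V. Fursikov, O.Yu. Imanuvilov: \emph{Controllability of evolution equations.} Lecture Notes Series 34, Seoul National University, 1996.

\bibitem{Kim} J.U. Kim: Control of a second-order integro-differential equation. \emph{SIAM J. Control Optim.} {\bf 31} 101--110, 1993.

\bibitem{Klibanov} M.V. Klibanov: Inverse problems and Carleman estimates. \emph{Inverse Problems} {\bf 8} 575--596, 1992.

\bibitem{LLT} I. Lasiecka, J.-L. Lions, R. Triggiani: Nonhomogeneous boundary value problems for second order hyperbolic operators. \emph{J. Math. Pures Appl.} {\bf 65} 149--192, 1986.

\bibitem{LL} C. Laurent, M. L\'eautaud: Quantitative unique continuation for operators with partially analytic coefficients. Application to approximate control for waves. \emph{J. Eur. Math. Soc.} {\bf 21} 957--1069, 2019.

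\bibitem{LLo} C. Laurent, C. Loyola: Global propagation of analyticity and unique continuation for semilinear waves. arXiv:2407.02866.

\bibitem{Lebeau} G. Lebeau: Contr\^ole analytique I: estimations a priori. \emph{Duke Math. J.} {\bf 68} 1--30, 1992.

\bibitem{LR} G. Lebeau, L. Robbiano: Contr\^ole exact de l'\'equation de la chaleur. \emph{Comm. Partial Differential Equations} {\bf 20} 335--356, 1995.

\bibitem{LRLR} J. Le Rousseau, G. Lebeau, L. Robbiano: \emph{Elliptic Carleman estimates and applications to stabilization and controllability, Vol.~I.} Birkh\"auser, Cham, 2022.

\bibitem{LSY} P. Loreti, D. Sforza, M. Yamamoto: Carleman estimate and application to an inverse source problem for a viscoelasticity model in anisotropic case. \emph{Inverse Problems} {\bf 33} 125014, 2017.

\bibitem{PandAMO} L. Pandolfi: The controllability of the Gurtin-Pipkin equation: a cosine operator approach. \emph{Appl. Math. Optim.} {\bf 52} 143--165, 2005; correction, {\bf 64} 467--468, 2011.

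\bibitem{PandTraction} L. Pandolfi: Traction, deformation and velocity of deformation in a viscoelastic string. \emph{Evol. Equ. Control Theory} {\bf 2} 471--493, 2013.

\bibitem{PandCos} L. Pandolfi: Cosine operator and controllability of the wave equation with memory revisited. arXiv:1407.3706.

\bibitem{PandSharp} L. Pandolfi: Sharp control time for viscoelastic bodies. \emph{J. Integral Equations Appl.} {\bf 27} 103--136, 2015.

\bibitem{PandSurvey} L. Pandolfi: Linear systems with persistent memory: an overview of the bibliography on controllability. arXiv:1804.01865.

\bibitem{Renardy} M. Renardy: Are viscoelastic flows under control or out of control? \emph{Systems Control Lett.} {\bf 54} 1183--1193, 2005.

\bibitem{Robbiano} L. Robbiano: Th\'eor\`eme d'unicit\'e adapt\'e au contr\^ole des solutions des probl\`emes hyperboliques. \emph{Comm. Partial Differential Equations} {\bf 16} 789--800, 1991.

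\bibitem{RZ} L. Robbiano, C. Zuily: Uniqueness in the Cauchy problem for operators with partially holomorphic coefficients. \emph{Invent. Math.} {\bf 131} 493--539, 1998.

\bibitem{Sj} J. Sj\"ostrand: \emph{Singularit\'es analytiques microlocales.} Ast\'erisque 95, 1982.

\bibitem{Tataru} D. Tataru: Unique continuation for solutions to PDE's; between H\"ormander's theorem and Holmgren's theorem. \emph{Comm. Partial Differential Equations} {\bf 20} 855--884, 1995.

\end{thebibliography}
\end{document}
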